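\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{False alarm floors of compressed sensing radar detectors under the partial Fourier design model: a minimax perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased LASSO detectors for compressed sensing radar compute their threshold from a prescribed false alarm rate. We ask how small that rate can be when the measurement matrix consists of $M=\gamma N$ random rows of a Fourier matrix, and the rate must hold in every cell of every scene with at most $k$ targets of bounded amplitude. If $k$ divides $N$, every detector obeys $P_{fa}\ge(1-\gamma)^{N/k}P_d-o(1)$ as $N\to\infty$ with $\gamma$ and $k/N$ fixed, even without noise. We then find the exact exponents when $N\to\infty$ is followed by $k/N\to0$, with noise variance $o(k/N)$ and under arithmetic conditions on $k$ and $N$. The smallest false alarm probability compatible with a fixed detection probability is $(1-\gamma)^{(1+o(1))N/k}$ for the discrete Fourier transform, but $(1-\gamma)^{(2/3+o(1))N/k}$ for the Walsh--Hadamard transform. The smallest sum of the two error probabilities is $(1-\gamma)^{(1/2+o(1))N/k}$ for both, and a debiased elastic net attains it.
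\end{abstract}

\noindent{\bf\emph{Key words-- Compressed sensing, radar detection, partial Fourier matrix, false alarm probability, error exponent, uncertainty principle}}

\tableofcontents

\section{Introduction}

A compressed sensing (CS) radar observes a scene $x\in\mathbb{C}^N$ with at most $k$ non-zero entries through
\begin{equation}
y=Ax+\xi ,
\end{equation}
where $A\in\mathbb{C}^{M\times N}$ and the entries of $\xi$ are i.i.d.\ $\mathcal{CN}(0,\sigma^2)$. We call $\gamma=M/N$ the \emph{compression rate} and $\eps=k/N$ the \emph{signal density}. For each cell $i$, the radar has to decide between
\begin{equation}
\mathcal{H}_{0,i}:x_i=0\qquad\text{and}\qquad\mathcal{H}_{1,i}:x_i\ne0 .
\end{equation}

This paper concerns the \emph{partial Fourier design model}. The cells are indexed by an abelian group $G$ of order $N$. Characters $\chi_1,\dots,\chi_M$ of $G$ are drawn uniformly without replacement, independently of $\xi$, and $A_{ji}=\chi_j(i)^*/\sqrt N$. The matrix is then row-orthogonal. Three cases are of particular interest:
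\begin{enumerate}[1)]
\item A cyclic group gives the partial discrete Fourier transform (DFT), as in a pulse Doppler radar with missing pulses.
\item A product of a few cyclic groups gives a randomly sampled multidimensional DFT.
\item The group $\mathbb{Z}_2^r$ gives the partial Walsh--Hadamard transform.
\end{enumerate}

Detectors based on the debiased LASSO were developed for Gaussian matrices in \cite{JM,Anitori}. Building on \cite{TK}, Na, Huang, Liu, Takahashi, Kabashima and Wang \cite{Na} extended them to complex row-orthogonal matrices. Their detector, CROD, has an explicit threshold for every prescribed false alarm rate. It is derived by the replica method for a uniformly random row-orthogonal matrix, and it is tested on partial Fourier matrices with Bernoulli--Gaussian scenes. For random scenes, such a change of matrix is supported by universality theorems \cite{DSL}. A radar does not choose its scene, however. We therefore ask how far false alarm control can be pushed, by CROD or by any other detector, when the scene is arbitrary.

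Known recovery guarantees do not answer this question. For a fixed signal they require $M\gtrsim k\ln N$ \cite{CRT,CP}, and the recent restricted isometry bound of \cite{BIK} requires $M\gtrsim k\ln(2eN/k)\ln(2k)$. Both conditions fail as $N\to\infty$ at fixed density. Chen et al.\ \cite{Chen} reach fixed density, but for a uniformly random support. In the other direction, the Dirac comb is a classical obstruction \cite{DS,CRT,BLM}. A comb with $k$ teeth is invisible with probability about $(1-\gamma)^{N/k}$ (see \cite{Chen}). This forces occasional misses, but it leaves open whether a cautious detector could still keep false alarms arbitrarily rare.

We make two contributions. First, we show that it could not. When $k$ divides $N$ and $N$ is large, a detector whose false alarm probability is far below $(1-\gamma)^{N/k}$ almost never detects even a single target in an empty scene, at any signal-to-noise ratio (SNR). Second, we construct detectors that match our lower bounds in the exponent, for bounded amplitudes, small density and high SNR. This takes most of the work. It yields three sharp constants, $1$, $2/3$ and $1/2$, each under an arithmetic condition on $k$ and $N$ (Corollary \ref{cor:sharp}). The first two belong to the DFT and the Walsh--Hadamard transform, although these matrices have the same singular values and the same entry moduli.

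Section \ref{sec:design} states the lower bounds, presents the detectors and compares the results with earlier work. Section \ref{sec:derivation} derives the error exponents. Section \ref{sec:numbers} evaluates the lower bounds at the parameters of \cite{Na}, and Section \ref{sec:conclusion} concludes.

Throughout, norms and inner products on $\mathbb{C}^G$ are \emph{normalized}:
\[
\|v\|_p^p=\frac1N\sum_i|v_i|^p,\qquad\langle u,v\rangle=\frac1N\sum_iu_iv_i^* .
\]
We write $\tilde v(\chi)=\langle v,\chi\rangle$, so that $v=\sum_\chi\tilde v(\chi)\chi$, $\sum_\chi|\tilde v(\chi)|^2=\|v\|_2^2$ and $|\tilde v(\chi)|\le\|v\|_1\le\|v\|_p$. The spectrum of $v$ is the support of $\tilde v$. For a set $W$, $\#W$ is its size, $1_W$ its indicator, and $v_W=v1_W$. For a subgroup $H$, $H^\perp$ is the group of the $N/\#H$ characters that equal $1$ on $H$. We put $\sgn z=z/|z|$ and $\sgn0=1$. Finally,
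\begin{equation}
\ell=\ln\frac e\eps,\qquad E=\frac1\eps\ln\frac1{1-\gamma},\qquad\text{so that}\qquad e^{-E}=(1-\gamma)^{N/k}.
\end{equation}

\section{Design and analysis of minimax detectors}
\label{sec:design}

In this section we first bound the performance of all detectors, and then give detectors that meet these bounds.

\subsection{Lower bounds for all detectors}

Fix $B\ge2$, and let $\cX$ be the set of scenes with at most $k$ non-zero entries and $\|x\|_\infty\le B$. A detector declares a target in cell $i$ with probability $\varphi_i(A,y)$. It may know $k$, $B$ and $\sigma$. Its false alarm and detection probabilities are
\begin{equation}
P_{fa}=\max_i\ \sup_{x\in\cX,\ x_i=0}\EE\varphi_i,\qquad P_d=\min_i\ \inf_{x\in\cX,\ |x_i|\ge1}\EE\varphi_i .
\end{equation}
The expectations are over $A$ and $\xi$, so the scene is not allowed to depend on $A$. For a divisor $h$ of $N$, let
\begin{equation}
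q_h=\binom{N-N/h}{M}\Big/\binom NM
\end{equation}
be the probability that a given set of $N/h$ characters is not sampled.

\begin{theorem}
\label{thm:lower}
Let $h$ divide $N$ and let $\sigma\ge0$. Every detector satisfies the following.
\begin{enumerate}[(a)]
\item If $h\le2k$, then $P_{fa}+1-P_d\ge q_h$.
\item If $h\le k$, then
\begin{equation}
\label{eq:floor}
P_{fa}\ge q_hP_d-\sqrt{q_h/h}.
\end{equation}
Here $P_d$ may be replaced by the probability of detecting one unit target in an otherwise empty scene.
\item If $G=\mathbb{Z}_2^r$, then \eqref{eq:floor} also holds for $k\le h\le3k/2-\sqrt k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

No such bounds hold for a uniformly random row-orthogonal matrix. If $M\ge2k$, any $2k$ of its columns are almost surely independent, so $P_{fa}=0$ and $P_d=1$ are attainable at $\sigma=0$.

\subsection{Detectors that attain the bounds}

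\begin{definition}
A sequence of instances $(G,M,k,\sigma)$ is \emph{regular} if $B$ is fixed, $\gamma\le\gamma_0$ for a fixed $\gamma_0<1$, and
\[
k\to\infty,\qquad\frac{M}{k\ell}\to\infty,\qquad\frac{\sigma^2}{\eps}\to0 .
\]
\end{definition}

Along a regular sequence $\eps\to0$, $E\to\infty$ and
\begin{equation}
\label{eq:Ecompare}
(1-\gamma_0)E\le\gamma/\eps=M/k\le E .
\end{equation}
The density may vanish arbitrarily slowly. Thus the definition covers the large system limit of \cite{Na}, followed by $\eps\to0$ with $\sigma^2=o(\eps)$.

The detectors use the quantities
\[
Q_m(w)=\frac1N\sum_{j\le m}|y_j-(Aw)_j|^2,\qquad L_m(v)=\sum_{j\le m}|\tilde v(\chi_j)|^2,\qquad R(w)=\|w\|_1+\mu\|w\|_2^2,
\]
and, for $v\ne0$ and $\theta\in(0,1]$, a soft count of the frequencies present in $v$:
\begin{equation}
\cN_\theta(v)=\sum_\chi\min\Big\{1,\frac{|\tilde v(\chi)|^2}{\theta\|v\|_1^2}\Big\}.
\end{equation}
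Given an estimate $w$, let $\hat S$ index its $k$ largest entries in modulus. We call $w$ \emph{admissible} if $\|w\|_\infty\le B$ and $\|w_{\hat S^c}\|_1\le\theta\eps$. The \emph{rivals} of $w$ are the vectors in
\begin{equation}
\cR(w)=\{v=x'-w:\ x'\in\cX,\ \|v\|_1\ge\delta\eps,\ \cN_\theta(v)<c/\eps\}.
\end{equation}
These are the possible estimation errors that are large and yet occupy few frequencies.

\begin{algorithm}
\caption{Debiased elastic net detector, plain or verified}
\label{alg}
\begin{algorithmic}[1]
\Require $y$, $A$, integers $n_0\le n<M$, weights $\lambda,\mu>0$; for the verified version also $c,\delta,\theta,\zeta>0$
\State Compute $w=\arg\min\{Q_{n_0}(u)+\lambda R(u):\ \|u\|_\infty\le B\}$.
\State Set $\hat x^{\rm d}=w+A^HD(y-Aw)$, where $D$ is diagonal, with $D_{jj}=1$ for $j\le n$ and $D_{jj}=(N-n)/(M-n)$ for $j>n$.
\State (Verified version only.) Declare no targets and stop, unless all of the following hold:
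\Statex\qquad(V1) $w$ is admissible;
\Statex\qquad(V2) $Q_n(w)\le\zeta\gamma\eps/4$;
\Statex\qquad(V3) $L_n(v)>\zeta\gamma\eps$ for every $v\in\cR(w)$.
\State Declare a target in each cell with $|\hat x^{\rm d}_i|>1/2$.
\end{algorithmic}
\end{algorithm}

Step 1 is a box-constrained elastic net \cite{ZH}. Step 2 debiases it on held-out rows with Horvitz--Thompson weights \cite{HT}. The plain version thus solves one convex program. We make no claim about the running time of Step 3.

\begin{theorem}
\label{thm:plain}
Along any regular sequence, the plain detector with suitable parameters has
\[
P_{fa}+1-P_d\le e^{-(1/2-o(1))E}.
\]
\end{theorem}

\begin{theorem}
\label{thm:verified}
Along any regular sequence, the verified detector with suitable parameters has $P_d\to1$ and
\begin{enumerate}[(i)]
\item $P_{fa}\le e^{-(2/3-o(1))E}$ for arbitrary $G$;
\item $P_{fa}\le e^{-(1-o(1))E}$ if $G$ is a product of a bounded number of cyclic groups and $M/(k\ell^4)\to\infty$.
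\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec:derivation}. Together with Theorem \ref{thm:lower}, they give the exact exponents.

\begin{corollary}
\label{cor:sharp}
Consider a regular sequence and fix $\beta\in(0,1)$. Let $P_{fa}^*$ be the infimum of $P_{fa}$ over all detectors with $P_d\ge\beta$.
\begin{enumerate}[(a)]
\item If $2k$ divides $N$, the infimum of $P_{fa}+1-P_d$ over all detectors is $(1-\gamma)^{(1/2+o(1))N/k}$.
\item If the assumptions of Theorem \ref{thm:verified}(ii) hold, $k$ divides $N$ and $E\le\frac12\ln k$, then
\[
P_{fa}^*=(1-\gamma)^{(1+o(1))N/k}.
\]
\item If $G=\mathbb{Z}_2^r$, $k=\lceil2h/3+\sqrt h\,\rceil$ with $h$ a power of two, and $E\le\frac12\ln k$, then
\[
P_{fa}^*=(1-\gamma)^{(2/3+o(1))N/k}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
As $h\to\infty$, we have $q_h=\prod_{0\le j<N/h}(1-M/(N-j))=(1-\gamma)^{(1+o(1))N/h}$. Apply Theorem \ref{thm:lower} with $h=2k$, with $h=k$, and with the given $h$, respectively. In (b) and (c), the bound on $E$ gives $hq_h\to\infty$, so $\sqrt{q_h/h}=o(q_h)$.
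\end{proof}

The condition $E\le\frac12\ln k$ is automatic when the limit $N\to\infty$ is taken first.

\subsection{Comparison with existing results}

\begin{table}[h]
\caption{Guarantees for partial Fourier matrices.}
\label{tab}
\centering\small
\begin{tabular}{llll}
\hline
\textbf{work}&\textbf{scene}&\textbf{rows}&\textbf{conclusion}\\
\hline
\cite{Na}&Bernoulli--Gaussian&$\gamma N$&threshold checked by simulation\\
\cite{CRT,CP}&fixed&$\gtrsim k\ln N$&exact recovery\\
\cite{BIK}&all at once&$\gtrsim k\ell\ln(2k)$&restricted isometry\\
\cite{Chen}&random support&$\gtrsim_\gamma k$&exact recovery\\
Theorem \ref{thm:plain}&fixed, bounded&$\gg k\ell$&sharp per-cell error exponent\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} lists the closest results. Per-cell detection of bounded scenes is a weaker goal than exact recovery. In return, no factor $\ln N$ or $\ln k$ is needed, and the constant in the exponent can be identified. Our arguments draw on the following earlier ideas.
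\begin{enumerate}
\item Theorem \ref{thm:lower}(a) is the comb example of Donoho and Stark \cite{DS} stated as a test, and Lemma \ref{lem:UP} is a soft form of their uncertainty principle.
\item Bandeira, Lewis and Mixon \cite{BLM} found modulated combs in the kernel of $A$ by coupon collecting. Parts (b) and (c) turn these vectors into null scenes that imitate one common alternative. Walsh--Hadamard matrices are also known to obstruct restricted isometry \cite{BLLMR}. That result uses their many subgroups, whereas (c) uses their many real characters.
\item The potential in Lemma \ref{lem:convex} comes from the $p$-norm algorithms of online learning \cite{GLS,Gentile}. Descent and online arguments were applied to randomly sampled orthonormal systems in \cite{BIK,BIK2}.
\item Appendix \ref{app:cyclic} adapts the translation argument of Amrein and Berthier \cite{AB}, Chang's use of Rudin's inequality \cite{Chang}, and Maurey's empirical method as used in \cite{RV}.
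\end{enumerate}

\section{Derivation of the error exponents}
\label{sec:derivation}

We work along a regular sequence. ``Eventually'' means for all late terms of the sequence, uniformly in the scene and the cell. An event is \emph{negligible} if, for every fixed $t$, its probability is eventually below $e^{-tE}$. Let $\cF_m$ be generated by $(\chi_j,y_j)_{j\le m}$.

For the true scene $x$, we have $Q_M(x)=N^{-1}\sum_j|\xi_j|^2$. Since $\EE e^{|\xi_j|^2/(2\sigma^2)}=2$ when $\sigma>0$,
\begin{equation}
\label{eq:noise}
\PP(Q_M(x)>t\gamma\eps)\le2^Me^{-tM\eps/(2\sigma^2)} .
\end{equation}
So this event is negligible for each fixed $t>0$. The triangle inequality gives
\begin{equation}
\label{eq:LQ}
L_m(x-u)\le2Q_m(u)+2Q_m(x).
\end{equation}

The part of the exponent contributed by rows $m_0+1,\dots,m_1$ is
\[
E(m_0,m_1)=\frac1\eps\sum_{m=m_0}^{m_1-1}\frac1{N-m}.
\]
Comparison with an integral shows that
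\begin{equation}
\label{eq:Epart}
\max\Big\{\frac{m_1-m_0}k,\ E-\frac{m_0+M-m_1+1}{(1-\gamma_0)k}\Big\}\le E(m_0,m_1)\le E .
\end{equation}

\subsection{Main lemmas}

The first lemma says that a vector concentrated on few cells has many frequencies.

\begin{lemma}
\label{lem:UP}
For $v\ne0$, $\theta\in(0,1]$ and a non-empty $W\subset G$,
\[
\cN_\theta(v)\ge\frac N{\#W}\Big(\frac{\|v_W\|_1}{\|v\|_1}-\frac\theta4\Big).
\]
\end{lemma}

A set of $c/\eps$ frequencies is missed with probability about $e^{-cE}$. The second lemma is the key step. It shows that a whole convex set of vectors with that many frequencies obeys the same bound in the exponent.

\begin{lemma}
\label{lem:convex}
Fix $C\ge1$ and $c,\delta,\theta,\eta\in(0,1]$. There is $\zeta>0$ for which the following holds eventually. Let $0\le m_0<m_1\le M$, and let $V$ be an $\cF_{m_0}$-measurable compact convex set whose elements satisfy
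\begin{equation}
\label{eq:hyp}
\|v\|_\infty\le C,\qquad\delta\eps\le\|v\|_1\le C\eps,\qquad\cN_\theta(v)\ge c/\eps .
\end{equation}
Then
\[
\PP\big(L_{m_1}(v)\le\zeta\gamma\eps\text{ for some }v\in V\ \big|\ \cF_{m_0}\big)\le e^{-cE(m_0,m_1)+\eta E}.
\]
\end{lemma}

The next two lemmas analyze Steps 1 and 2 of Algorithm \ref{alg}.

\begin{lemma}
\label{lem:pilot}
Fix $\delta,\eta\in(0,1)$. Let $\mu=\eta/(2B)$ and $\lambda=\lambda_0\gamma$, where $\lambda_0>0$ is any sufficiently small constant. Eventually, for all $x\in\cX$ and $1\le n_0\le M$,
\[
\PP(\|x-w\|_1>\delta\eps)\le e^{-E(0,n_0)/2+\eta E}.
\]
Moreover, $Q_{n_0}(w)\le3B\lambda\eps$ outside a negligible event.
\end{lemma}

\begin{lemma}
\label{lem:debias}
Fix $\tau\in(0,1/6]$. Let $n=M-\lceil\tau M\rceil$ and $\delta=\tau(1-\gamma_0)/(300B)$. Eventually, for all $x\in\cX$ and all $i$,
\[
\PP\big(\|x-w\|_1\le\delta\eps\text{ and }|\hat x^{\rm d}_i-x_i|\ge1/2\big)\le5e^{-E}.
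\]
\end{lemma}

The last lemma shows that check (V3) is usually passed. It is the only step that distinguishes between groups.

\begin{lemma}
\label{lem:rivals}
Fix $c,\delta\in(0,1)$ and $\tau\in(0,1/6]$, and let $n_0=\lceil\tau M\rceil$ and $n=M-n_0$. Assume that either
\begin{enumerate}[(i)]
\item $c<2/3$, or
\item $G$ is a product of at most $d$ cyclic groups, with $d$ fixed, and $M/(k\ell^4)\to\infty$.
\end{enumerate}
Then there are $\theta,\zeta>0$ such that, uniformly over admissible $\cF_{n_0}$-measurable $w$,
\[
\PP\big(L_n(v)\le\zeta\gamma\eps\text{ for some }v\in\cR(w)\ \big|\ \cF_{n_0}\big)\to0 .
\]
\end{lemma}

We will use repeatedly that, for admissible $w$ and $x'\in\cX$,
\begin{equation}
\label{eq:size}
\|x'-w\|_\infty\le2B,\qquad\|x'-w\|_1\le3B\eps .
\end{equation}

\subsection{Proof of Lemma \ref{lem:UP}}

Define the large spectrum $K=\{\chi:|\tilde v(\chi)|^2\ge\theta\|v\|_1^2\}$. Then
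\begin{equation}
\label{eq:K}
\sum_{\chi\notin K}|\tilde v(\chi)|^2=\theta\|v\|_1^2\,(\cN_\theta(v)-\#K).
\end{equation}
Put $\omega=\#W/N$. The part of $v$ with spectrum in $K$ is bounded pointwise by $\#K\|v\|_1$. Applying the Cauchy--Schwarz inequality to the other part gives
\[
\frac{\|v_W\|_1}{\|v\|_1}\le\omega\#K+\sqrt{\omega\theta(\cN_\theta(v)-\#K)}\le\omega\,\cN_\theta(v)+\frac\theta4 .\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:convex}}

Assume $V\ne\emptyset$ and let $p=1+1/\ell$. For $v\in V$,
\begin{equation}
\label{eq:pnorm}
\|v\|_p\le\|v\|_\infty^{1-1/p}\|v\|_1^{1/p}\le C\eps^{1/p}\le eC\eps .
\end{equation}
Let $v_m$ minimize $J_m(v)=2\ell\|v\|_p^2+L_m(v)$ over $V$, and let $J_m^*$ be the minimum. For $1<p\le2$, the inequality of Ball, Carlen and Lieb \cite{BCL} states that
\[
\|f+g\|_p^2+\|f-g\|_p^2\ge2\|f\|_p^2+2(p-1)\|g\|_p^2 .
\]
For $v\in V$, the midpoint of $v$ and $v_m$ lies in $V$, so $J_m^*\le\frac12(J_m(v)+J_m^*)-\frac12\|v-v_m\|_p^2$. That is, $J_m(v)\ge J_m^*+\|v-v_m\|_p^2$. Taking $v=v_{m+1}$, we obtain
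\begin{equation}
\label{eq:increment}
J_{m+1}^*-J_m^*\ge|\tilde v_{m+1}(\chi_{m+1})-\tilde v_m(\chi_{m+1})|^2+|\tilde v_{m+1}(\chi_{m+1})|^2\ge\tfrac12|\tilde v_m(\chi_{m+1})|^2 .
\end{equation}

For $m_0\le m<m_1$, let $I_m$ be the indicator of $J_m^*\le2\zeta\gamma\eps$, and put
\[
Y_m=\min\Big\{1,\frac{|\tilde v_m(\chi_{m+1})|^2}{\theta\|v_m\|_1^2}\Big\},\qquad\zeta_1=\frac{2\zeta}{\theta\delta^2}.
\]
On the event in the lemma, \eqref{eq:pnorm} and $\eps\ell=o(\gamma)$ give $J_{m_1}^*\le2\zeta\gamma\eps$ eventually. Then every $I_m$ equals $1$, and summing \eqref{eq:increment} gives $\sum_mY_m\le2\zeta_1\gamma/\eps\le2\zeta_1E$.

When $I_m=1$, the characters $\chi_1,\dots,\chi_m$ contribute at most $L_m(v_m)/(\theta\delta^2\eps^2)\le\zeta_1/\eps$ to $\cN_\theta(v_m)$. Given $\cF_m$, the character $\chi_{m+1}$ is uniform among the other $N-m$. Since $e^{-sY}\le1-(1-e^{-s})Y$ for $Y\in[0,1]$ and $s>0$,
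\[
\EE[I_me^{-sY_m}\mid\cF_m]\le\exp\Big(-\frac{(1-e^{-s})(c-\zeta_1)}{\eps(N-m)}\Big).
\]
We multiply these bounds by successive conditioning and apply Markov's inequality. The probability in the lemma is then at most
\[
\exp\big(2s\zeta_1E-(1-e^{-s})(c-\zeta_1)E(m_0,m_1)\big)\le\exp\big(-cE(m_0,m_1)+(e^{-s}+\zeta_1+2s\zeta_1)E\big).
\]
Choose $s$ large and then $\zeta$ small. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:pilot}}

Let $S$ be a set of $k$ cells containing the support of $x$, and write $Q=Q_{n_0}$. The function $|z|+\mu|z|^2$ is $(1+\eta)$-Lipschitz on $|z|\le B$. Hence, for $\|u\|_\infty\le B$ and $v=x-u$,
\begin{equation}
\label{eq:cone}
R(u)-R(x)\ge\|v_{S^c}\|_1-(1+\eta)\|v_S\|_1 .
\end{equation}
Choose $\delta'\in(0,1)$ with $3\sqrt{8\delta'/\mu}+\delta'\le\delta$, and consider the compact convex set
\[
V=\{x-u:\ \|u\|_\infty\le B,\ R(u)\le R(x)-\delta'\eps\}.
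\]
By \eqref{eq:cone}, each $v\in V$ satisfies $\delta'\eps/2\le\|v\|_1\le(2+\eta)\|v_S\|_1\le6B\eps$. Lemma \ref{lem:UP} with $W=S$ gives $\cN_\eta(v)\ge(1-\eta)/(2\eps)$. Apply Lemma \ref{lem:convex}, with $\eta/4$ in place of $\eta$, and \eqref{eq:noise}. Outside an event of the stated probability,
\[
L_{n_0}>\zeta\gamma\eps\ \text{ on }V\qquad\text{and}\qquad Q(x)\le\lambda\delta'\eps .
\]
Since $R(x)\le2B\eps$, the second inequality gives $Q(w)\le Q(x)+\lambda R(x)\le3B\lambda\eps$. This proves the last assertion of the lemma.

Now let $u=(x+w)/2$. Optimality of $w$, convexity and the parallelogram law give
\begin{equation}
\label{eq:mid}
Q(u)+\lambda R(u)\le Q(x)+\lambda R(x)-\tfrac14\lambda\mu\|x-w\|_2^2 .
\end{equation}
So $Q(u)\le3B\lambda\eps$, and \eqref{eq:LQ} yields $L_{n_0}(x-u)\le8B\lambda\eps\le\zeta\gamma\eps$ whenever $\lambda_0\le\zeta/(8B)$. Therefore $x-u\notin V$, which means $R(u)>R(x)-\delta'\eps$. Substituting this in \eqref{eq:mid} gives $\|x-w\|_2^2\le8\delta'\eps/\mu$. Finally, optimality gives $R(w)\le R(x)+\delta'\eps$, so by \eqref{eq:cone}
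\[
\|x-w\|_1\le3\sqrt\eps\,\|x-w\|_2+\delta'\eps\le\delta\eps .\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:debias}}

Put $v=x-w$ and $M'=M-n$. For $n<j\le M$, let $X_j=\frac{N-n}{M'}\tilde v(\chi_j)\chi_j(i)$. The vector $v$ is $\cF_n$-measurable, and Fourier inversion gives
\[
\hat x^{\rm d}_i-x_i=\sum_{j>n}\big(X_j-\EE[X_j\mid\cF_n]\big)+(A^HD\xi)_i .
\]
Given $A$, the last term is a centered complex Gaussian of variance at most $2\sigma^2/(\tau\gamma)$. Its modulus exceeds $1/4$ with probability at most $e^{-\tau\gamma/(32\sigma^2)}$, which is negligible.

Condition on $\cF_n$ and suppose $\|v\|_1\le\delta\eps$. With $b=\delta k/M'$, we have $|X_j|\le b$ and
\[
\sum_{j>n}\EE[|X_j|^2\mid\cF_n]\le\frac N{M'}\|v\|_2^2\le2Bb .
\]
Bernstein's inequality remains valid for sampling without replacement \cite[Theorem 4]{Hoeffding}. So the real and imaginary parts of the first sum each exceed $1/8$ in modulus with probability at most
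\[
2\exp\Big(-\frac{1/64}{4Bb+b/6}\Big)\le2e^{-1/(300Bb)}\le2e^{-E},
\]
where the last step uses \eqref{eq:Ecompare}. Since $\sqrt2/8+1/4<1/2$, the lemma follows. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:rivals}}

Case (ii) is proved in Appendix \ref{app:cyclic}. For case (i), let $g=(\sgn w)1_{\hat S}$ and
\[
U=\{u:\ \|u\|_\infty\le2B,\ \|u\|_1\le3B\eps,\ \operatorname{Re}\langle u,g\rangle\le-\theta\eps\}.
\]
Each $u\in U$ has $\|u_{\hat S}\|_1\ge\theta\eps$. So Lemma \ref{lem:UP} gives $\cN_{\theta_1}(u)\ge3\theta_1/(4\eps)$, where $\theta_1=\theta/(3B)$. Also $E(n_0,n)\ge(1-\gamma_0)E/2$ eventually, by \eqref{eq:Ecompare} and \eqref{eq:Epart}. Lemma \ref{lem:convex} with a small $\eta$ now provides $\zeta>0$ such that $L_n>\zeta\gamma\eps$ on $U$ with conditional probability tending to $1$.

It remains to show that $\cR(w)\subset U$ for small $\theta$. Suppose that $v=x'-w\notin U$ and $\|v\|_1\ge\delta\eps$, and let $S$ be the support of $x'\in\cX$. By \eqref{eq:size}, $\operatorname{Re}\langle v,g\rangle>-\theta\eps$. Since $v=-w$ off $S$, this gives
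\[
\|v_{\hat S\setminus S}\|_1\le\|v_{\hat S\cap S}\|_1+\theta\eps .
\]
Let $W$ index the $\lceil k/2\rceil$ largest entries of $v$. One of $\hat S\setminus S$ and $\hat S\cap S$ has at most $k/2$ elements. In both cases $\|v_{\hat S\setminus S}\|_1\le\|v_W\|_1+\theta\eps$. Moreover $\|v_S\|_1\le2\|v_W\|_1$, and $v$ has mass at most $\theta\eps$ outside $S\cup\hat S$. Hence $\|v\|_1\le3\|v_W\|_1+2\theta\eps$, and Lemma \ref{lem:UP} gives
\[
\eps\,\cN_\theta(v)\ge\frac k{\lceil k/2\rceil}\Big(\frac{1-2\theta/\delta}3-\frac\theta4\Big).
\]
For small $\theta$ and large $k$ this exceeds $c$, so $v\notin\cR(w)$. \hfill$\square$

\subsection{Proofs of Theorems \ref{thm:plain} and \ref{thm:verified}}

Fix $\eta\in(0,1/2)$, put $\tau=(1-\gamma_0)\eta/3$, and take $n$ and $\delta$ from Lemma \ref{lem:debias}. By \eqref{eq:Ecompare} and \eqref{eq:Epart}, $E(\lceil\tau M\rceil,n)\ge(1-\eta)E$ eventually. We prove bounds for fixed parameters. The theorems follow by letting $\eta\to0$, and $c$ increase to $2/3$ or $1$, sufficiently slowly along the sequence.

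\emph{Plain detector.} Take $n_0=n$, and take $\lambda,\mu$ from Lemma \ref{lem:pilot}. An error in cell $i$ requires $|\hat x^{\rm d}_i-x_i|\ge1/2$. By Lemmas \ref{lem:pilot} and \ref{lem:debias}, both $P_{fa}$ and $1-P_d$ are at most $e^{-(1/2-2\eta)E}+5e^{-E}$.

\emph{Verified detector.} Take $n_0=\lceil\tau M\rceil$. Fix $c<2/3$ in case (i), or $c<1$ in case (ii). Take $\theta$ from Lemma \ref{lem:rivals}. Let $\zeta$ be small enough for that lemma and for Lemma \ref{lem:convex} with constants $3B,c,\delta,\theta,\eta$. Write $v=x-w$.

Suppose that $x_i=0$ and a target is declared in cell $i$. Outside a negligible event, (V2), \eqref{eq:noise} and \eqref{eq:LQ} give $L_n(v)\le\zeta\gamma\eps$. So $v\notin\cR(w)$ by (V3), and one of two things has happened.
\begin{enumerate}[1)]
\item $\|v\|_1<\delta\eps$. By Lemma \ref{lem:debias}, this contributes at most $5e^{-E}$ to the false alarm probability.
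\item $v$ satisfies \eqref{eq:hyp} with $C=3B$, in view of (V1) and \eqref{eq:size}. Apply Lemma \ref{lem:convex} to the $\cF_{n_0}$-measurable set $V$ that is $\{v\}$ when \eqref{eq:hyp} holds and empty otherwise. This case contributes at most $e^{-c(1-\eta)E+\eta E}$.
\end{enumerate}
Thus $P_{fa}\le e^{-(c-3\eta)E}$ eventually, whatever the values of $\lambda$ and $\mu$.

For detection, put $\delta''=\min\{\delta,\theta,\eta\zeta/(32B)\}$. Choose $\lambda$ and $\mu$ by Lemma \ref{lem:pilot} with $(\delta'',\tau(1-\gamma_0)/4)$ in place of $(\delta,\eta)$, and with $3B\lambda_0\le\zeta/16$. Since $E(0,n_0)\ge\tau(1-\gamma_0)E$, we have $\|v\|_1\le\delta''\eps$ with probability tending to $1$. On this event (V1) holds, and Lemma \ref{lem:rivals} gives (V3) with probability tending to $1$. For (V2), note that
\[
Q_n(w)\le Q_{n_0}(w)+2\sum_{n_0<j\le n}|\tilde v(\chi_j)|^2+2Q_M(x).
\]
Outside a negligible event, the first and last terms are each at most $\zeta\gamma\eps/16$. Given $\cF_{n_0}$, the middle term has mean at most $2\gamma\|v\|_2^2\le4B\delta''\gamma\eps$. So it exceeds $\zeta\gamma\eps/8$ with probability at most $\eta$. Combined with Lemma \ref{lem:debias}, this gives $P_d\ge1-2\eta$ eventually. \hfill$\square$

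\section{Numerical examples}
\label{sec:numbers}

Theorem \ref{thm:lower} does not require a small density, so it applies at the parameters simulated in \cite{Na}. Let $\eps=0.1$, and let $N\to\infty$ through multiples of $20$. At any SNR, every detector satisfies in the limit
\[
\begin{array}{lll}
\gamma=0.5:&\quad P_{fa}\ge2^{-10}P_d,&\quad P_{fa}+1-P_d\ge2^{-5},\\[2pt]
\gamma=0.75:&\quad P_{fa}\ge2^{-20}P_d,&\quad P_{fa}+1-P_d\ge2^{-10}.
\end{array}
\]
At $\gamma=0.5$, a detector that guarantees $P_{fa}=10^{-6}$ therefore finds a lone target with limiting probability at most $0.0011$. This does not conflict with the simulations of \cite{Na}, which use random scenes. It limits what can be guaranteed for all scenes. Appendix \ref{app:variants} shows that a floor persists when errors are averaged over cells, as they are in \cite{Na}.

\section{Conclusion}
\label{sec:conclusion}

Under the partial Fourier design model, worst-case false alarm control has a floor at fixed density whenever $k$ divides $N$. For bounded scenes, small density and noise variance $o(k/N)$, we found its exponent. It is $E$ for the DFT and, when $3k/2$ slightly exceeds a power of two, $2E/3$ for the Walsh--Hadamard transform. The total error has exponent $E/2$ when $2k$ divides $N$.

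Our upper bounds need no divisibility, but the lower bounds need a subgroup of order comparable to $k$ and say nothing useful for prime $N$. We have also not determined the exact floor at a fixed density, or the worst-case exponent of CROD itself.

\appendix

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\subsection{The three bounds}

An abelian group has a subgroup $H$ of every order $h$ dividing $N$. For a character $\chi$, the spectrum of $\chi1_H$ is the coset $\chi H^\perp$. Thus $A(\chi1_H)=0$ with probability $q_h$. There are $h$ distinct vectors of this form, which we call modulated combs, and their spectra are disjoint. We consider the cell $i=0$.

(a) Split $H$ into sets $S\ni0$ and $S'$ of size at most $k$. The scenes $1_S$ and $-1_{S'}$ give the same observation whenever $A1_H=0$. For each such $A$, the miss probability for the first scene and the false alarm probability for the second add up to $1$.

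For (b) and (c), suppose that $x\in\cX$ has $x_0=1$, and that $v_1,\dots,v_T$ are distinct modulated combs with $x-v_t\in\cX$. Each $x-v_t$ vanishes at $0$, so it is a null scene for that cell. It gives the same observation as $x$ when $Av_t=0$. Let $F$ be the fraction of indices $t$ for which this happens. Averaging over $t$ gives
\begin{equation}
\label{eq:ghost}
P_{fa}\ge\frac1T\sum_t\EE\varphi_0(A,A(x-v_t)+\xi)\ge\EE[F\,\varphi_0(A,Ax+\xi)].
\end{equation}
We have $\EE F=q_h$. Conditioning on one coset being missed makes a disjoint coset no more likely to be missed, so $\operatorname{Var}F\le q_h/T$. Since $\EE(q_h-F)_+=\frac12\EE|F-q_h|$,
\begin{equation}
\label{eq:ghost2}
\EE[F\,\varphi_0(A,Ax+\xi)]\ge q_h\,\EE\varphi_0(A,Ax+\xi)-\tfrac12\sqrt{q_h/T}.
\end{equation}
It therefore suffices to find such an $x$ with $T\ge h/2$.

(b) Take $x=1_{\{0\}}$ and all $h$ modulated combs. Each $x-v_t$ is a comb with one tooth missing, and has $h-1$ entries of modulus $1$. Other cells are handled by translation.

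(c) Take $x=1_S$, where $0\in S\subset H$ and $\#S=k$. The characters take the values $\pm1$. So the entries of $x-\chi1_H$ have modulus at most $2$, and its support has size
\[
h-\frac k2-\frac12\sum_{i\in S}\chi(i).
\]
By orthogonality, the mean of $|\sum_{i\in S}\chi(i)|^2$ over the $h$ combs is $k$. Hence at least half of them have $|\sum_{i\in S}\chi(i)|\le\sqrt{2k}$. For these, the support has size at most $h-k/2+\sqrt k\le k$. \hfill$\square$

\subsection{Two variants}
\label{app:variants}

\emph{Errors averaged over cells.} Let $N$ and $k=h$ be powers of two, write $q=q_k$, and assume $kq\ge8$. Take a subgroup $H'\subset H$ of index $T\in[4/q,8/q]$ and the scene $x=1_{H'}$. Use the $T$ modulated combs that equal $1$ on $H'$. Then \eqref{eq:ghost} and \eqref{eq:ghost2} hold at every cell of $H'$. Let $\bar P_d$ be the expected fraction of the targets of $x$ that are detected. Averaging over $H'$ shows that, for some scene $x-v_t$, the expected fraction of empty cells raising an alarm is at least $\frac18\eps q^2(\bar P_d-\frac14)$.

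\emph{Kronecker designs.} The sub-Nyquist radars listed in \cite{Na} use matrices $A_1\otimes A_2$ with partial Fourier factors. Let $A_2$ have $N_2\le k$ columns and compression rate $\gamma_2$. Take a single unit target at the origin and the $N_2$ vectors $v_t=1_{\{0\}}\otimes\chi$. Then $F=1-\gamma_2$ for every choice of rows, and \eqref{eq:ghost} gives $P_{fa}\ge(1-\gamma_2)P_d$.

\section{Proof of Lemma \ref{lem:rivals}(ii)}
\label{app:cyclic}

The plan is to show that each rival is close to a periodic vector times a character. In a product of few cyclic groups, $w$ determines that character up to a short list, and a union bound then applies.

\subsection{Vectors with few cells and few frequencies}

\begin{lemma}
\label{lem:periodic}
Fix $C\ge1$ and $a,\eta,\kappa\in(0,1)$. For every sufficiently small fixed $\theta>0$, the following holds eventually. Suppose that
\[
\|v\|_\infty\le C,\quad\|v\|_1\le C\eps,\quad\|v\|_2^2\ge a\eps,\quad\cN_\theta(v)\le\frac{1-\eta}\eps,\quad\|v_{Z^c}\|_1\le\theta\eps
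\]
for a set $Z$ of at most $2k$ cells. Then there are a subgroup $H$ of index at most $\Pi:=e^{\ell^2}$ and a coset $\Gamma$ of $H^\perp$ such that $\sum_{\chi\notin\Gamma}|\tilde v(\chi)|^2\le\kappa\eps$.
\end{lemma}

\begin{proof}
Let $K$ be the large spectrum of $v$. By \eqref{eq:K}, $\#K\le(1-\eta)/\eps$, and $v$ has energy at most $C^2\theta\eps$ outside $K$. Let $f$ be the projection of $v$ onto the span of $K$, scaled so that $\|f\|_2^2=\eps$. Since $\|v_{Z^c}\|_2^2\le C\theta\eps$, we have
\[
\|f_{Z^c}\|_2^2\le\theta'\eps,\qquad\theta'=O(\theta),
\]
with a constant depending only on $C$ and $a$.

Write $f^{(t)}$ for the translate of $f$ by $t\in G$, and define
\[
\Delta(t)=\eps^{-1/2}\min_{|\omega|=1}\|f^{(t)}-\omega f\|_2 .
\]
Then $\Delta(t+t')\le\Delta(t)+\Delta(t')$ and $|\langle f^{(t)},f\rangle|=\eps(1-\Delta(t)^2/2)$. Consider the levels
\[
b_r=\frac{\sqrt\kappa}{2C}\Big(\frac{\sqrt\eta}{64}\Big)^r,\qquad1\le r\le\lceil13/\eta\rceil .
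\]

\emph{Step 1: for some $r$, $\Delta$ takes no value in $(b_r,2b_r]$.} Suppose that $\Delta(t)=b\in(b_r,2b_r]$. Let $u=f^{(t)}-\omega f$ with $\omega=\langle f^{(t)},f\rangle/\eps$. Then $u\perp f$ and $\eps b^2/2\le\|u\|_2^2\le\eps b^2$. Both vectors have spectrum in $K$, so Bessel's inequality gives, at every cell,
\[
\frac{|f_i|^2}\eps+\frac{|u_i|^2}{\|u\|_2^2}\le\#K\le\frac{1-\eta}\eps .
\]
In particular $|u_i|\le b$. Summing over $Z$ and using $\#Z\le2k$ gives, for $\theta'\le\eta$,
\[
\|u_{Z^c}\|_2^2\ge(2\eta-\theta')\|u\|_2^2\ge\eta\eps b^2/2 .
\]
The energy of $u$ outside $Z\cup(Z+t)$ is at most $4\theta'\eps$. The cells of $Z+t$ with $|u_i|<\sqrt\eta\,b/4$ carry energy at most $\eta\eps b^2/8$. Hence at least $(3\eta/8-4\theta'/b^2)k$ cells outside $Z$ have $|u_i|\ge\sqrt\eta\,b/4$. At most $64\theta'k/(\eta b^2)$ of these have $|f_i|>\sqrt\eta\,b/8$.

For small $\theta$, it follows that $f^{(t)}=u+\omega f$, and hence $f$, has at least $\eta k/4$ entries with modulus in $[\sqrt\eta\,b_r/8,\,4b_r]$. These intervals are disjoint for different $r$. If this happened for every $r$, then $f$ would have more than $3k$ entries above a positive constant independent of $\theta$. But $f$ has at most $2k+O(\theta')k$ such entries, which is a contradiction for small $\theta$.

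\emph{Step 2: the coset.} For this $r$, the set $H=\{t:\Delta(t)\le b_r\}$ is closed under addition, so it is a subgroup. Let $e_\Gamma$ be the energy of $f$ on a coset $\Gamma$ of $H^\perp$. Averaging $|\langle f^{(t)},f\rangle|^2$ over $t\in H$ gives $\sum_\Gamma e_\Gamma^2\ge\eps^2(1-b_r^2)$. Since $\sum_\Gamma e_\Gamma=\eps$, some coset has $e_\Gamma\ge\eps(1-b_r^2)$. The energy of $v$ outside this coset is at most $C^2(\theta+b_r^2)\eps\le\kappa\eps$.

\emph{Step 3: the index.} A set of characters is dissociated if no non-trivial product of its elements with exponents in $\{0,\pm1\}$ equals $1$. For such a set $\Lambda$ and $1<p\le2$, the dual form of Rudin's inequality \cite[Section 4.5]{TV} reads
\[
\sum_{\chi\in\Lambda}|\tilde v(\chi)|^2\le\frac{C_0}{p-1}\|v\|_p^2,
\]
with an absolute constant $C_0$. Let $\Lambda$ be a maximal dissociated subset of $K$ and take $p=1+1/\ell$. By \eqref{eq:pnorm} and $\|v\|_1\ge a\eps/C$, we get $\#\Lambda=O(\ell)$.

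By maximality, every element of $K$ is a product of elements of $\Lambda$ with exponents in $\{0,\pm1\}$. So $H$ contains every $t$ with $|\chi(t)-1|\le b_r/\#\Lambda$ for all $\chi\in\Lambda$. By the pigeonhole principle, such $t$ make up a fraction at least $\lceil2\pi\#\Lambda/b_r\rceil^{-\#\Lambda}=e^{-O(\ell\ln\ell)}$ of $G$ (all of $G$ if $\Lambda$ is empty). This eventually exceeds $1/\Pi$.
\end{proof}

\subsection{Counting the rivals}

Put $\eta=1-c$, $C=3B$, and
\[
\alpha=\frac{\eta\delta}{4B},\qquad m_*=\Big\lceil\frac{16}\alpha\Big\rceil,\qquad\kappa=\frac{\alpha^3}{8m_*^2}.
\]
Let $\theta\le\min\{\eta\delta/4,\ \alpha^3/(4C^2)\}$ be small enough for Lemma \ref{lem:periodic} with $a=\alpha^3$.

\emph{Step 1: each rival equals $-w$ on many cells.} Let $v=x'-w\in\cR(w)$, and let $S$ be a set of $k$ cells containing the support of $x'$. Lemma \ref{lem:UP} with $W=S$ gives $\|v_{S^c}\|_1\ge\frac34\eta\delta\eps$. Since $v=-w$ off $S$ and $w$ is admissible, $\|w_{\hat S\setminus S}\|_1\ge\frac12\eta\delta\eps$. Hence the set
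\[
Y=\{i\in\hat S\setminus S:\ |w_i|\ge\alpha\}
\]
has at least $\alpha k$ elements, and $\|v\|_2^2\ge\alpha^3\eps$. Lemma \ref{lem:periodic} applies with $Z=S\cup\hat S$. It gives a subgroup $H$ and a coset $\Gamma=\chi H^\perp$. The projection $v^\circ$ of $v$ onto the span of $\Gamma$ satisfies $\|v-v^\circ\|_2^2\le\kappa\eps$.

\emph{Step 2: $\Gamma$ lies in a list of $e^{O(\ell^2)}$ cosets determined by $w$.} Write $v^\circ=\chi\psi$, where $\psi$ is constant on the cosets of $H$. Put $z=\chi\sgn\psi$ and $g=\sgn(-w)1_{\hat S}$. At most $\alpha k/2$ cells have $|v_i-v^\circ_i|>\alpha/(2m_*)$. On the other cells of $Y$,
\[
|z_ig_i^*-1|\le2|v_i-v_i^\circ|/|v_i|\le1/m_* .
\]
The Fej\'er kernel
\[
\Phi(\omega)=\frac1{m_*}\Big|\sum_{j=0}^{m_*-1}\omega^j\Big|^2=\sum_{|m|<m_*}\Big(1-\frac{|m|}{m_*}\Big)\omega^m,\qquad|\omega|=1,
\]
is non-negative, and it is at least $m_*/4$ when $|\omega-1|\le1/m_*$. Thus $\sum_{i\in\hat S}\Phi(z_ig_i^*)\ge2k$. The term $m=0$ contributes only $k$. So for some $1\le m<m_*$, the entrywise powers satisfy $|\langle z^m,g^m\rangle|\ge\eps/m_*$.

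The vector $z^m$ has norm $1$ and spectrum in $\chi^mH^\perp$, a set of size at most $\Pi$. Therefore $g^m$ has a Fourier coefficient of modulus at least $\eps/(m_*\sqrt\Pi)$ at some $\chi'\in\chi^mH^\perp$. By Parseval's identity, there are at most $m_*^2\Pi/\eps$ such $\chi'$ for each $m$.

We now use the assumption on $G$. Every character has at most $m^d$ roots of degree $m$. In particular, at most $\Pi^{d+1}$ characters have order at most $\Pi$. Each subgroup of the dual group is generated by $d$ elements, so there are at most $\Pi^{d(d+1)}$ choices of $H^\perp$. The coset $\Gamma$ is determined by $H^\perp$, $m$, $\chi'$, an element of $H^\perp$ and a root of degree $m$. This makes $\Pi^{O(1)}/\eps=e^{O(\ell^2)}$ possibilities.

\emph{Step 3: the union bound.} Let $K$ be the large spectrum of $v$. The energy of $v$ on $K\cap\Gamma$ is at least $(\alpha^3-\kappa-C^2\theta)\eps\ge\alpha^3\eps/2$, and every coefficient is at most $C\eps$ in modulus. With $c_1=\alpha^3/(2C^2)$ and $c_2=\sqrt\theta\,\delta/3$, we therefore have
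\[
\#(K\cap\Gamma)\ge c_1/\eps,\qquad|\tilde v|\ge3c_2\eps\ \text{ on }K .
\]

All characters in $\Gamma$ agree on $H$. Hence, for $\chi''\in\Gamma$, we can write $\tilde v(\chi'')=\sum_ta_t\chi''(t)^*$, where $t$ runs over fixed representatives of $G/H$ and $\sum_t|a_t|\le C\eps$. So the restriction of $\tilde v$ to $\Gamma$ is a convex combination of $0$ and of the at most $4\Pi$ vectors
\[
2C\eps\,\omega\,(\chi''(t)^*)_{\chi''\in\Gamma},\qquad\omega^4=1 .
\]
Draw $O(\ln\Pi)$ of these vectors independently according to their weights. By Hoeffding's inequality and a union bound over $\Gamma$, with positive probability their average $u$ is within $c_2\eps$ of $\tilde v$ everywhere on $\Gamma$. For such a $u$, the set $K'=\{\chi''\in\Gamma:|u(\chi'')|\ge2c_2\eps\}$ contains $K\cap\Gamma$, and $|\tilde v|\ge c_2\eps$ on $K'$. For each $\Gamma$, there are $(4\Pi+1)^{O(\ln\Pi)}=e^{O(\ell^4)}$ possible averages.

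Thus $w$ determines a family of $e^{O(\ell^4)}$ sets $K'$, each of size at least $c_1/\eps$, such that every rival has $|\tilde v|\ge c_2\eps$ on one of them. Given $\cF_{n_0}$, the number of elements of $K'$ among $\chi_1,\dots,\chi_n$ is a constant plus a hypergeometric variable. Its mean is at least $\gamma\#K'/2$, because $n-n_0\ge M/2$ eventually. By the Chernoff bound, it is below $c_1\gamma/(4\eps)$ with probability at most $e^{-c_1M/(16k)}$.

Since $M/(k\ell^4)\to\infty$, with probability tending to $1$ this happens for no set in the family. In that case every rival satisfies $L_n(v)\ge c_1c_2^2\gamma\eps/4$, and the lemma holds with $\zeta=c_1c_2^2/8$. \hfill$\square$

\end{document}
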